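\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ymin}{\underline{Y}}
\newcommand{\Ymax}{\overline{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{The Value of Forecasts and Loss Data in Social Protection:\\ A Sharp Prophet Inequality for Cash Transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A cash transfer (CT) programme can pay after a household has fallen into poverty, pay preventively when its capital is low, or pay ahead of a forecast disaster. This article determines how much the last option can save. We use the household capital model of \cite{KP}, in which i.i.d.\ proportional losses arrive at Poisson times, and the criterion of \cite{ACFM}: the expected discounted cost of keeping the household above the poverty line. The \emph{resources} of a programme are this cost plus the initial capital. We prove that a constant threshold strategy uses at most $e=2.718\ldots$ times the resources of a government that knows every future loss. The constant $e$ cannot be lowered, even if all non-anticipating strategies are allowed. The inequality remains true when the logarithmic return on capital is an arbitrary L\'evy process, with no moment conditions. For Poisson losses, we also construct a single rule that knows neither the frequency nor the distribution of the losses, nor the discount rate, and stays within a factor $120$ of perfect foresight. In contrast, no constant factor holds for reactive transfers.
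\end{abstract}

\section{Introduction}\label{s1}

Floods, droughts and storms destroy the assets from which poor households earn their living. Social protection has mostly responded once the damage is done. Forecast-based programmes aim instead to release money before the event \citep{Costella}; see \cite{dBB} for a conceptual comparison of the two approaches. Acting early requires information, in the form of loss records or forecasts, and such information is scarce in low-income countries. A government therefore needs to know how much of the benefit of acting early depends on having it.

We study this question in the model of \cite{KP}. A household saves part of its income above subsistence, and its capital is exposed to proportional losses. \cite{Henshaw} and \cite{FC} analyse the probability and the time of a fall into poverty in this model, and \cite{FCA} add capital transfers to it. The work closest to ours is \cite{ACFM}, who minimise the expected discounted transfers needed to keep the household above the poverty line. They obtain the cost of threshold strategies in closed form for $Beta(\alpha,1)$ remaining proportions of capital, and by simulation in other cases. Their examples show that a preventive threshold, placed above the poverty line, can be cheaper than reactive transfers. In their analysis the government knows the law of the losses exactly and receives no warning of them.

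This article removes both of these informational assumptions. Let $x$ be the initial capital. Write $V_y(x)$ for the cost of the strategy with threshold $y$, and $F(x)$ for the least cost of a government that knows the time and size of every future loss. No forecasting system can bring the cost below $F(x)$. Our main result, Theorem \ref{main}, provides a threshold $y^\circ$ such that
\begin{equation}\label{intro}
x+V_{y^\circ}(x)\le e\,\bigl(x+F(x)\bigr)\qquad\text{for all }x\ge0 .
\end{equation}
In particular, foresight divides the cost of lifting a destitute household out of poverty, and keeping it out, by at most $e$. The result holds for every loss distribution and, more generally, for arbitrary L\'evy returns. It also locates both costs, up to the factor $e$, by one formula. Theorem \ref{sharp} shows that $e$ is the best constant, already for Poisson losses of a fixed size, and that reactive transfers can be worse than preventive ones by any factor. Finally, for Poisson losses, Theorem \ref{free} gives a rule that needs only the growth rate, the poverty line and the losses seen so far, and that costs at most $120\,(x+F(x))$.

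Comparisons such as \eqref{intro} are called \emph{prophet inequalities}. They go back to \cite{KS}, and \cite{SC} showed that a single threshold attains the classical factor $2$ for independent non-negative rewards. Versions for stopping a L\'evy process or a random walk are studied by \cite{Mordecki} and \cite{Kleer}. Cost minimisation behaves much worse. There is no universal constant for independent costs \citep{EHLM}, nor even for i.i.d.\ costs (see \citealp{LM}). Positive results restrict the distribution \citep{LM,LW} or have a ratio that grows with the horizon \citep{Qin}. In our problem the government buys capital repeatedly, at dependent prices and under random deadlines, and yet a universal constant exists.

We borrow several tools. Treating each unit of capital as a separate timing decision is standard in singular control \citep{KaSh}. The operator form of the Wiener--Hopf factorisation is used systematically for irreversible decisions by \cite{BL}. Doubling is a classical device in online algorithms \citep{CK}. The main new step is Proposition \ref{key}. There, convexity disposes of one Wiener--Hopf factor, and the constant $e$ comes from applying Jensen's inequality to the other. We do not need to know whether threshold strategies are exactly optimal.

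The article is organised as follows. Section \ref{s2} sets out the control problem and the main theorem. Section \ref{s3} bounds the cost under perfect foresight from below, and Section \ref{s4} bounds the cost of a threshold strategy from above. Section \ref{s5} gives closed forms for Poisson losses and proves sharpness. Section \ref{s6} treats an unknown loss law, Section \ref{s7} adds microinsurance, and Section \ref{s8} concludes.

\section{The Stochastic Control Problem}\label{s2}

\subsection{Description of the Model}

Let $x^*>0$ be the poverty line and $r>0$ the growth rate. Between losses, capital above the poverty line follows $dX_t=r(X_t-x^*)\,dt$. Losses occur at the jump times $\tau_i$ of a Poisson process of intensity $\lambda>0$, and the $i$th loss multiplies the capital by $Z_i$. The $Z_i$ are i.i.d.\ copies of a variable $Z\in(0,1]$ with distribution function $G_Z$ and mean $\mu$, and are independent of the $\tau_i$.

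Let $S_t$ denote the cumulative transfers, a non-decreasing right-continuous process with $S_{0^-}=0$. Put
\begin{equation}\label{poisson}
Y_t=e^{rt}\prod_{\tau_i\le t}Z_i,\qquad k=rx^* .
\end{equation}
As long as the household is kept out of poverty, its capital is
\begin{equation}\label{capital}
X_t=Y_t\,(N_t-kA_t),\qquad N_t=x+\int_{[0,t]}\frac{dS_s}{Y_s},\qquad A_t=\int_0^t\frac{ds}{Y_s}.
\end{equation}
We call \eqref{poisson}--\eqref{capital} the \emph{Poisson model}. In the \emph{L\'evy model}, the capital is still given by \eqref{capital}, but $\log Y$ is any real L\'evy process started at $0$ and $k\ge0$ is any constant. Capital then earns the return of $Y$ and pays for subsistence at rate $k$. This allows for windfalls, diffusive fluctuations and infinitely many small losses. We work in the L\'evy model until the end of Section \ref{s4}.

\subsection{Reactive, Preventive and Anticipatory Transfers}

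Fix a discount rate $\delta>0$. A strategy $S$ is \emph{feasible} if $X_t\ge x^*$ for all $t\ge0$, and \emph{admissible} if it is also adapted to the augmented filtration $(\mathcal F_t)$ of $Y$. Define
\[
V(x)=\inf_{S\text{ admissible}}\E\left[\int_{[0,\infty)}e^{-\delta t}dS_t\right],\qquad
F(x)=\inf_{S\text{ feasible}}\E\left[\int_{[0,\infty)}e^{-\delta t}dS_t\right].
\]
In the Poisson model, $V$ is the value function of \cite{ACFM}. The strategies allowed in $F$ may depend on the whole path of $Y$.

For $y>0$, the condition $X_t\ge y$ reads $N_t\ge D^y_t$, where
\[
D^y_t=\frac{y}{Y_t}+kA_t .
\]
The \emph{threshold strategy} with level $y$ pays just enough to keep $X_t\ge y$; that is, $N_t=\max\{x,\sup_{s\le t}D^y_s\}$. We denote its cost by $V_y(x)$. It is admissible when $y\ge x^*$. The \emph{reactive} strategy has $y=x^*$, and we write $C=V_{x^*}$.

It is helpful to regard $N_t$ as a number of units held, each bought at the discounted price $p_t=e^{-\delta t}Y_t$. Set $p_\infty=0$ and, for any process $D$, let $\theta_a(D)=\inf\{t\ge0:D_t>a\}$. A change of variables gives, path by path,
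\begin{equation}\label{units}
\int_{[0,\infty)}e^{-\delta t}dS_t=\int_{[0,\infty)}p_t\,dN_t=\int_x^\infty p_{\theta_a(N)}\,da .
\end{equation}

Let $T$ be an independent exponential time with rate $\delta$, and write $\Ymin_t=\inf_{s\le t}Y_s$ and $\Ymax_t=\sup_{s\le t}Y_s$. The numbers
\[
a_-=\E\bigl[\Ymin_T\bigr],\qquad a_+=\E\bigl[1/\Ymax_T\bigr]
\]
always lie in $(0,1]$. Define
\begin{equation}\label{B}
B=\max\left\{\frac{x^*}{a_-},\ \frac{k\,a_+}{\delta}\right\},\qquad \hat y=a_-B,\qquad H(x)=\E\left[\eta\left(\frac{x\Ymin_T}{\hat y}\right)\right],
\end{equation}
where $\eta(s)=0$ for $s\le1$ and $\eta(s)=s+1/s-2$ for $s>1$. Note that $\hat y\ge x^*$, that $H\ge0$, and that $H$ vanishes on $[0,\hat y]$.

\begin{theorem}\label{main}
In the L\'evy model there is a threshold $y^\circ\in[\hat y,e\hat y]$ such that, for all $x\ge0$,
\begin{equation}\label{chain}
B\bigl(1+H(x)\bigr)\le x+F(x)\le x+V(x)\le x+V_{y^\circ}(x)\le B\bigl(e+H(x)\bigr).
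\end{equation}
In particular, $x+V_{y^\circ}(x)\le e\,(x+F(x))$ and $V_{y^\circ}(x)-F(x)\le(e-1)B$.
\end{theorem}

The two middle inequalities follow from the definitions. The outer ones are proved in the next two sections.

\section{Analysis of $F$: The Cost under Perfect Foresight}\label{s3}

Any government has to restore the household after losses and to finance its subsistence. We bound the cost of each obligation separately.

\begin{lemma}\label{floor}
Let $y>0$. Every strategy with $N_t\ge y/Y_t$ for all $t$ has expected cost at least
\[
\frac1{a_-}\,\E\bigl[(y-x\Ymin_T)^+\bigr].
\]
Equality holds for $N_t=\max\{x,y/\Ymin_t\}$.
\end{lemma}

\begin{proof}
Let $\rho_a=\theta_a(y/Y)$ for $a>x$. Then $\theta_a(N)\le\rho_a$, with equality for the last strategy. If $\rho_a<\infty$, then $Y_{\rho_a}\le y/a\le Y_s$ for $s<\rho_a$. Hence $p_{\theta_a(N)}\ge p_{\rho_a}$, and this is also true if $\rho_a=\infty$. The strong Markov property and the lack of memory of $T$ give
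\[
\E\bigl[\Ymin_T\mathbf 1_{\{\rho_a\le T\}}\bigr]=a_-\,\E[p_{\rho_a}] .
\]
Since $\int_x^\infty\mathbf 1_{\{\rho_a\le T\}}da=(y/\Ymin_T-x)^+$, the result follows by integrating over $a$ and using \eqref{units}.
\end{proof}

The next lemma uses the Wiener--Hopf factorisation of a L\'evy process \citep[Chapter VI]{Bertoin}:
\begin{equation}\label{WH1}
Y_T/\Ymin_T\ \text{ is independent of }\ \Ymin_T\ \text{ and has the law of }\ \Ymax_T .
\end{equation}

\begin{lemma}\label{annuity}
For $x\ge0$ and $0<l\le1$,
\[
F(x)\ge\frac{k\,a_+}{\delta}\,\E\bigl[\min\{1,l/\Ymin_T\}\bigr]-lx .
\]
\end{lemma}

\begin{proof}
Let $\pi_t=e^{-\delta t}\min\{\Ymin_t,l\}$ and $\pi_\infty=0$. This process is non-increasing and satisfies $\pi_t\le\min\{p_t,l\}$. A feasible strategy has $N\ge kA$, so $\theta_a(N)\le\theta_a(kA)$. By \eqref{units}, its cost on each path is at least
\[
\int_x^\infty\pi_{\theta_a(kA)}\,da\ \ge\ \int_0^\infty\pi_{\theta_a(kA)}\,da-lx\ =\ k\int_0^\infty\frac{\pi_t}{Y_t}\,dt-lx .
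\]
The expectation of the last integral is $\delta^{-1}\E\bigl[(\Ymin_T/Y_T)\min\{1,l/\Ymin_T\}\bigr]$, and \eqref{WH1} completes the proof.
\end{proof}

\begin{proposition}\label{lower}
For all $x\ge0$, we have $x+F(x)\ge B(1+H(x))$.
\end{proposition}

\begin{proof}
Put $s=x\Ymin_T/\hat y$, so that $x=B\,\E[s]$. If $B=x^*/a_-$, then $\hat y=x^*$, and Lemma \ref{floor} with $y=x^*$ gives
\[
x+F(x)\ge B\,\E[\max\{1,s\}]\ge B\,\E[1+\eta(s)] .
\]
Suppose now that $B=ka_+/\delta$. For $x\le\hat y$, apply Lemma \ref{annuity} with $l=1$. For $x>\hat y$, apply it with $l=\hat y/x$. In that case $lx=B\,\E[\Ymin_T]\le B\,\E[\min\{1,s\}]$, and therefore
\[
x+F(x)\ge B\,\E\bigl[s+\min\{1,1/s\}-\min\{1,s\}\bigr]=B\,\E[1+\eta(s)] .\qedhere
\]
\end{proof}

\section{Threshold Strategies}\label{s4}

We first consider a programme that is reviewed at the times $0,h,2h,\dots$, and then let $h\to0$. In this way no regularity of the continuous-time value function is needed.

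Fix $h>0$ with $c:=kh\le x^*$, and let $q=e^{-\delta h}$. At each review the government raises the capital to at least a given level $y\ge x^*$. The household then pays $c$ for subsistence, and the remainder is multiplied by $Y_{(n+1)h}/Y_{nh}$. Write $\cP f(x)=q\,\E[f(xY_h)]$. The proof of the following lemma is in Appendix \ref{a1}.

\begin{lemma}\label{dp}
Given $y\ge x^*$, there is a bounded, continuous, non-negative, non-increasing and convex function $v$ on $[0,\infty)$ such that
\begin{equation}\label{bellman}
v(x)=\min_{z\ge\max\{x,y\}}\bigl\{z-x+\cP v(z-c)\bigr\}.
\end{equation}
There is a level $y'\in[y,v(0)]$ such that the minimum is attained at $z=\max\{x,y'\}$. The function $v$ is the expected discounted cost of topping the capital up to $y'$ at every review, and $v(x)=v(0)-x$ on $[0,y']$.
\end{lemma}

Let $\sigma_+=\min\{n\ge1:Y_{nh}>1\}$ and $\sigma_-=\min\{n\ge1:Y_{nh}\le1\}$ be the first ladder epochs. Define
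\[
\cQ_\pm f(x)=\E\bigl[q^{\sigma_\pm}f(xY_{\sigma_\pm h})\bigr],\qquad q_\pm=\E[q^{\sigma_\pm}]<1,
\]
where the integrands are zero when $\sigma_\pm=\infty$. The Wiener--Hopf factorisation of a random walk \citep[Section XVIII.3]{Feller} states that, on bounded Borel functions,
\begin{equation}\label{WH2}
I-\cP=(I-\cQ_+)(I-\cQ_-).
\end{equation}
In particular, $1-q=(1-q_+)(1-q_-)$.

Let $\Ymin^h$ and $\Ymax^h$ be the minimum and maximum of $\{Y_{nh}:0\le nh\le T\}$. Since $\Prob(nh\le T)=q^n$, the ascending and descending ladder values reached by time $T$ form Markov chains with kernels $\cQ_\pm$, killed with probability $1-q_\pm$ at each step. Their last values are $\Ymax^h$ and $\Ymin^h$. Hence, for $f$ bounded or non-negative,
\begin{equation}\label{ladder}
(1-q_-)\sum_{n\ge0}\cQ_-^nf(x)=\E\bigl[f(x\Ymin^h)\bigr],\qquad
(1-q_+)\sum_{n\ge0}\cQ_+^nf(x)=\E\bigl[f(x\Ymax^h)\bigr].
\end{equation}
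The discrete counterparts of the constants in Section \ref{s2} are
\[
a_-^h=\E\bigl[\Ymin^h\bigr],\qquad a_+^h=\E\bigl[1/\Ymax^h\bigr],\qquad
y_h=\max\left\{x^*,\frac{c\,a_-^ha_+^h}{1-q}\right\},\qquad B_h=\frac{y_h}{a_-^h}.
\]

\begin{proposition}\label{key}
Let $v$ be the function of Lemma \ref{dp} with $y=y_h$. Then, for all $x\ge0$,
\[
x+v(x)\le B_h\Bigl(e+\E\bigl[\eta(x\Ymin^h/y_h)\bigr]\Bigr).
\]
\end{proposition}

\begin{proof}
The function $g=v(0)-v$ is bounded, concave and non-decreasing, and $g(x)=x$ on $[0,y]$. Let $g'$ be its left derivative, and put
\[
u=\frac{(I-\cQ_-)g}{1-q_-}.
\]
By \eqref{ladder}, $g(x)=\E[u(x\Ymin^h)]$. We shall bound $u$ from below.

\emph{Step 1: the descending factor.} By concavity, $g(x)-g(xw)\ge(1-w)\,xg'(x)$ for $x>0$ and $0\le w\le1$, with equality if $x\le y$. Apply this with $w=0$ and with $w=Y_{\sigma_-h}$ to obtain
\begin{align*}
(1-q_-)u(x)&=(1-q_-)g(x)+\E\bigl[q^{\sigma_-}\bigl(g(x)-g(xY_{\sigma_-h})\bigr)\bigr]\\
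&\ge xg'(x)\bigl(1-\E[q^{\sigma_-}Y_{\sigma_-h}]\bigr).
\end{align*}
By \eqref{ladder} with $f(x)=x$, the last bracket equals $(1-q_-)/a_-^h$. Thus
\begin{equation}\label{step1}
u(x)\ge\frac{xg'(x)}{a_-^h}\ge0\quad\text{for }x>0,\qquad u(x)=\frac{x}{a_-^h}\quad\text{for }0\le x\le y .
\end{equation}

\emph{Step 2: the Bellman equation.} Let $x\ge y$. Evaluating \eqref{bellman} at $x+c$ and choosing $z=x+c$ gives $v(x+c)\le\cP v(x)$. By concavity and \eqref{step1},
\[
(I-\cP)v(x)\le g(x+c)-g(x)\le c\,g'(x)\le\frac{c\,a_-^h}{x}\,u(x).
\]
On the other hand, $(I-\cQ_-)v=(1-q_-)(v(0)-u)$, so \eqref{WH2} yields
\[
(I-\cP)v=(1-q_-)\bigl[(1-q_+)v(0)-u+\cQ_+u\bigr].
\]
Set $b=c\,a_-^h/(1-q_-)$. Combining the last two displays with $1+b/x\le e^{b/x}$, we get
\begin{equation}\label{step2}
u(x)\ge e^{-b/x}\bigl[(1-q_+)v(0)+\cQ_+u(x)\bigr]\qquad\text{for }x\ge y .
\end{equation}

\emph{Step 3: the ascending factor.} The operator $\cQ_+$ evaluates $u$ only at points above $x$, so \eqref{step2} can be iterated. The remainder after each iteration is non-negative and may be dropped. Let $1=M_0<M_1<\dots<M_J$ be the ascending ladder values reached by time $T$. The iteration gives
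\[
u(x)\ge v(0)\,\E\Biggl[\exp\Biggl(-\frac bx\sum_{j=0}^J\frac1{M_j}\Biggr)\Biggr].
\]
By \eqref{ladder} with $f(x)=1/x$, the sum has mean $a_+^h/(1-q_+)$. Moreover, $b\,a_+^h/(1-q_+)=c\,a_-^ha_+^h/(1-q)\le y$. Jensen's inequality therefore shows that
\begin{equation}\label{step3}
u(x)\ge v(0)\,e^{-y/x}\qquad\text{for }x\ge y .
\end{equation}
Since $u(y)=B_h$ by \eqref{step1}, it follows that $v(0)\le eB_h$.

\emph{Step 4: general initial capital.} We claim that, for $z\ge0$ and $s=z/y$,
\begin{equation}\label{step4}
\frac{z}{a_-^h}+v(0)-u(z)\le B_h\bigl(e+\eta(s)\bigr).
\end{equation}
For $s\le1$ the left-hand side equals $v(0)$. For $s>1$, by \eqref{step3} it is at most
\[
B_hs+eB_h\bigl(1-e^{-1/s}\bigr)=B_h\bigl(s+e-e^{1-1/s}\bigr)\le B_h\bigl(s+e-2+1/s\bigr).
\]
This proves \eqref{step4}. Substituting $z=x\Ymin^h$ and taking expectations finishes the proof.
\end{proof}

The passage to continuous time rests on the next lemma, which is proved in Appendix \ref{a2}.

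\begin{lemma}\label{limit}
Let $v_h$ be the expected discounted cost of topping the capital up to $y_h'$ at every review. If $y'_h\to y^\circ\in(0,\infty)$ along a sequence $h\to0$, then $V_{y^\circ}(x)\le\liminf v_h(x)$ along that sequence, for all $x\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
The first inequality in \eqref{chain} is Proposition \ref{lower}. The process $Y$ is right-continuous, and almost surely continuous at $T$, so $\Ymin^h\to\Ymin_T$ and $\Ymax^h\to\Ymax_T$ almost surely as $h\to0$. By bounded convergence, $a_\pm^h\to a_\pm$. As $c/(1-q)\to k/\delta$, we also have $y_h\to\hat y$ and $B_h\to B$.

The level $y_h'$ given by Lemma \ref{dp} with $y=y_h$ lies in $[y_h,eB_h]$. Hence it converges along a subsequence to some $y^\circ\ge\hat y$, which does not depend on $x$. Proposition \ref{key}, Lemma \ref{limit} and bounded convergence give the last inequality in \eqref{chain}. Finally, Lemma \ref{floor} gives $y^\circ/a_-\le V_{y^\circ}(0)\le eB$, so $y^\circ\le e\hat y$.
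\end{proof}

\section{Closed-Form Solutions and Sharpness in the Poisson Model}\label{s5}

From now on we work in the Poisson model. The process $\log Y$ has no positive jumps, and its Laplace exponent is
\[
\psi(s)=rs-\lambda\bigl(1-\E[Z^s]\bigr).
\]
Let $\Phi$ be the positive root of $\psi(s)=\delta$. Then $\log\Ymax_T$ is exponential with rate $\Phi$, and $\E[\Ymin_T^s]=\delta(s-\Phi)/(\Phi(\psi(s)-\delta))$ for $s\ge0$, with the limiting value at $s=\Phi$ \citep[Chapter VII]{Bertoin}. Consequently,
\begin{equation}\label{Bexplicit}
B=\frac{x^*\Phi}{\delta}\,\max\left\{\frac{\psi(1)-\delta}{1-\Phi},\ \frac{r}{1+\Phi}\right\},
\end{equation}
where the first quotient is read as $\psi'(1)$ if $\Phi=1$. Thus one scalar equation determines the resources needed by a poor household up to the factor $e$, whatever forecasts are available. The cost under perfect foresight can be computed exactly.

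\begin{proposition}\label{exact}
If $r\le\delta$, then $F=V=C$. If $r>\delta$, let $\Psi$ be the positive root of $\psi(s)-\delta s=\delta$. Then, for $0\le x\le x^*$,
\begin{equation}\label{Fexact}
F(x)=x^*-x+\frac{\lambda x^*}{\delta}\,\E\left[(1-Z)\left(1-\frac{Z^\Psi}{1+\Psi}\right)\right].
\end{equation}
\end{proposition}

\begin{proof}
A feasible strategy buys unit $a$ no later than $\theta_a(D^{x^*})$, and the reactive strategy buys it exactly then. If $r\le\delta$, the price $p$ is non-increasing, so the reactive strategy minimises \eqref{units} on every path.

Let $r>\delta$. The process $D^{x^*}$ starts at $x^*$, is constant between losses, and increases by $x^*(1-Z_i)/Y_{\tau_i}$ at $\tau_i$. By \eqref{units}, it is optimal to buy $x^*-x$ units at time $0$, and to buy the units needed at $\tau_i$ when $p$ first attains its minimum over $[0,\tau_i]$. That minimum is attained at $0$ or at a loss time. With $R_t=\min_{s\le t}p_s/p_t$, the cost of this strategy is
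\[
x^*-x+x^*\sum_ie^{-\delta\tau_i}(1-Z_i)\min\{1,R_{\tau_i^-}/Z_i\}.
\]
This is almost surely finite, so the strategy is well defined. By the compensation formula, the sum has mean $(\lambda/\delta)\,\E[(1-Z)\min\{1,R_T/Z\}]$, with $Z$ independent of $R_T$. The L\'evy process $\log p$ has Laplace exponent $\psi(s)-\delta s$. By \eqref{WH1} applied to $p$, we have $\Prob(R_T\le w)=w^\Psi$ for $0\le w\le1$. Hence
\[
\E[\min\{1,R_T/z\}]=\int_0^1\bigl(1-(zw)^\Psi\bigr)dw=1-\frac{z^\Psi}{1+\Psi}\qquad\text{for }0<z\le1,
\]
which gives \eqref{Fexact}.
\end{proof}

For comparison, the reactive cost is $C(x)=x^*-x+\lambda(1-\mu)x^*/\delta$ for $x\le x^*$ \citep[Section 2.2]{ACFM}.

\begin{example}
Take $Z\sim Beta(1.25,1)$, $r=1.08$, $\lambda=1$, $\delta=0.1$ and $x=x^*=20$, as in \citet[Section 5]{ACFM}. Reactive transfers cost about $88.9$, and the optimal threshold $26.66$ reported there costs about $53.2$. Formula \eqref{Fexact} gives $\Psi\approx0.299$ and $F(x^*)\approx40.1$. The threshold thus secures nearly three quarters of the saving that perfect foresight would bring.
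\end{example}

\begin{theorem}\label{sharp}
Fix $r>0$, $x^*>0$ and $x\ge0$. Taking suprema over all $\lambda>0$, $\delta>0$ and constant $Z\in(0,1)$,
\[
\sup\frac{x+V(x)}{x+F(x)}=e,\qquad\sup\frac{C(0)}{V(0)}=\infty .
\]
\end{theorem}

\begin{proof}
The first supremum is at most $e$ by Theorem \ref{main}. Both ratios are unchanged by a change of the units of time and money, so we may choose $r$ and $x^*$ freely, provided that $x/x^*$ is kept fixed. Take $0<\delta<\nu<\alpha$ and $\varepsilon>0$, and let
\[
Z=e^{-\varepsilon},\qquad\lambda=\frac2{\varepsilon^2},\qquad r=\frac2\varepsilon+\nu,\qquad x^*=\frac1r .
\]
Then $k=1$, and both $x^*$ and $x$ tend to $0$ with $\varepsilon$.

\emph{An upper bound for $F$.} Since $\psi(s)\ge\nu s$ for $s\ge0$, we have $\Psi\le\delta/(\nu-\delta)$. Also, $\lambda x^*(1-Z)\le1$ and $1-Z^\Psi/(1+\Psi)\le(1+\varepsilon)\Psi$. By Proposition \ref{exact},
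\begin{equation}\label{Fupper}
F(x)\le F(0)\le x^*+\frac{1+\varepsilon}{\nu-\delta}.
\end{equation}

\emph{A lower bound for $V$.} We build a test function from $j(z)=z^{-1-\alpha}e^{-1/z}$, which is proportional to the perpetuity density of \cite{Dufresne}. This function attains its maximum at $z_0=1/(1+\alpha)$. Let
\[
f(z)=\frac1{j(z_0)}\int_z^\infty j(\max\{w,z_0\})\,dw .
\]
Then $f$ is bounded and twice continuously differentiable, and $-1\le f'\le0$. Consider
\[
\mathcal L_0f(z)=z^2f''(z)+\bigl((1+\nu)z-1\bigr)f'(z)-\delta f(z).
\]
For $z\le z_0$,
\[
\mathcal L_0f(z)=1-(1+\nu)z-\delta f(z)\ge\frac{\alpha-\nu}{1+\alpha}-\delta f(0).
\]
For $z\ge z_0$ we have $z^2f''(z)=(1-(1+\alpha)z)f'(z)$, and so
\[
\mathcal L_0f(z)=(\alpha-\nu)\,z\,|f'(z)|-\delta f(z)\ge\frac{z^{-\alpha}}{j(z_0)}\left((\alpha-\nu)e^{-1-\alpha}-\frac\delta\alpha\right).
\]
Hence $\mathcal L_0f\ge0$ everywhere once $\delta$ is small enough, depending only on $\alpha$ and $\nu$.

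The discounted generator of the capital is
\[
\mathcal Lf(z)=(rz-1)f'(z)+\lambda\bigl(f(ze^{-\varepsilon})-f(z)\bigr)-\delta f(z).
\]
Put $\varphi(s)=f(e^s)$. Its second derivative is Lipschitz on $\mathbb R$, with a constant $K$ that depends only on $\alpha$. By Taylor's formula, at $z=e^s$,
\[
|\mathcal Lf(z)-\mathcal L_0f(z)|=\left|\frac2{\varepsilon^2}\bigl(\varphi(s-\varepsilon)-\varphi(s)+\varepsilon\varphi'(s)\bigr)-\varphi''(s)\right|\le\frac{K\varepsilon}3 .
\]
Take any admissible $S$ and apply the change of variables formula to $e^{-\delta t}f(X_t)$. The compensated sum over losses is a martingale because $f$ is bounded. A transfer lowers $f$ by no more than its amount, because $f'\ge-1$. Therefore
\[
\E\bigl[e^{-\delta t}f(X_t)\bigr]\ge f(x)-\frac{K\varepsilon}{3\delta}-\E\left[\int_{[0,t]}e^{-\delta s}dS_s\right].
\]
Letting $t\to\infty$ gives $V(x)\ge f(x)-K\varepsilon/(3\delta)$.

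\emph{Conclusion.} Together with \eqref{Fupper}, this yields
\[
\liminf_{\varepsilon\to0}\frac{x+V(x)}{x+F(x)}\ge(\nu-\delta)f(0).
\]
Let $\delta\to0$ and then $\nu\to\alpha$. The first supremum is then at least
\[
\alpha f(0)=\frac\alpha{1+\alpha}+\left(\frac e{1+\alpha}\right)^{1+\alpha}\int_0^{1+\alpha}\alpha t^{\alpha-1}e^{-t}dt,
\]
which tends to $e$ as $\alpha\to0$.

In the same family, $C(0)\to1/\delta$ as $\varepsilon\to0$, while $\limsup V(0)\le e/(\nu-\delta)$ by Theorem \ref{main} and \eqref{Fupper}. Letting $\delta\to0$ shows that the second supremum is infinite.
\end{proof}

The next two remarks show that neither the initial capital in \eqref{intro} nor the stationarity of the losses can be left out.

\begin{remark}\label{own}
The ratio $V(x^*)/F(x^*)$ is unbounded. Take $r=x^*=1$, $Z=1/2$ and $\delta=\lambda\to0$. By \eqref{Fexact}, $F(1)\le\Psi\le2\lambda/(1-\lambda)$. Let $t_0=\frac12\log(1/\lambda)$. Until the first loss, an admissible strategy follows a deterministic schedule. If this schedule pays at least $\sqrt\lambda/2$ by time $t_0$, the cost is at least $e^{-2\lambda t_0}\sqrt\lambda/2$. Otherwise the capital stays below $3/2$, and a first loss before $t_0$ forces a transfer of at least $1/4$. The cost is then at least $\frac14e^{-\lambda t_0}(1-e^{-\lambda t_0})$, which is asymptotic to $\frac18\lambda\log(1/\lambda)$. Hence $V(1)/F(1)\to\infty$.
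\end{remark}

\begin{remark}\label{stationary}
No constant works for independent losses that are not stationary. Take $r=x^*=1$, $x=0$, an integer $n\ge2$ and $t_1=2\log n$. At time $t_1$, a loss with $Z=1/n$ occurs with probability $1/n$. Losses with $Z=1/e$ then occur for certain at $t_1+1,\dots,t_1+n^2$. Choose $\delta$ with $e^{-\delta(t_1+n^2)}\ge1/2$. The number of units needed lies between $n/2$ and $n+2$ if the uncertain loss occurs, and is at most $2$ otherwise. Buying them at time $0$ shows that $F(0)\le3$. Without foresight, each unit $a<n/2$ is either bought before $t_1$ at a price of at least $1/2$, or bought with probability at least $1/n$ at a price of at least $n/2$. Hence $V(0)\ge n/4$.
\end{remark}

\section{Absence of Loss Data}\label{s6}

The threshold $y^\circ$ depends on $\lambda$, $G_Z$ and $\delta$. We now describe a rule that uses none of them. It compares the cost of the current threshold with what that threshold would have cost had the household no subsistence needs. A large gap indicates that the threshold is too low.

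For $y\in[x^*,\infty]$, let $U^y$ start at $1$, follow $dU^y_t=r(U^y_t-x^*/y)\,dt$ between losses, and jump to $\max\{Z_iU^y_{\tau_i^-},1\}$ at $\tau_i$. Define the accounts
\[
L^y_t=1+\sum_{\tau_i\le t}\bigl(1-Z_iU^y_{\tau_i^-}\bigr)^+,\qquad\Lambda_t=L^\infty_t .
\]
For finite $y$, the processes $yU^y$ and $yL^y$ are the capital and the transfers under threshold $y$ when $x=0$. The account $\Lambda$ corresponds to threshold $1$ with $k=0$. The expected discounted cost of a strategy $S$ equals $\E[S_T]$. Hence, using the equality case of Lemma \ref{floor},
\begin{equation}\label{means}
\E[L^y_T]=V_y(0)/y,\qquad\E[\Lambda_T]=1/a_- .
\end{equation}

\begin{definition}\label{rule}
The \emph{doubling rule} runs in stages $j=0,1,2,\dots$, the first of which starts at time $0$. During stage $j$ the government applies the threshold $y_j=2^jx^*$. It starts the accounts $L^{y_j}$ and $\Lambda$ afresh at the beginning of the stage, and it moves to the next stage at the first loss after which $L^{y_j}>10\Lambda$.
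\end{definition}

Every completed stage contains a new loss, so finitely many stages occur in finite time, and the rule is admissible. It uses only $r$, $x^*$ and the losses observed so far.

\begin{theorem}\label{free}
In the Poisson model, for all $\lambda$, $G_Z$, $\delta$ and $x\ge0$, the expected discounted cost of the doubling rule is at most $44eB$. In particular, it is at most $120\,(x+F(x))$.
\end{theorem}

Let $y^\circ$ be the threshold of Theorem \ref{main}, and put $\kappa=y^\circ/\hat y\in[1,e]$. We first bound the probability that an adequate threshold is abandoned.

\begin{lemma}\label{alarm}
For every finite $y\ge y^\circ$,
\[
\Prob\bigl(L^y_t>10\Lambda_t\text{ for some }t\le T\bigr)\le\beta:=\frac29\left(\frac e\kappa-1\right).
\]
\end{lemma}

\begin{proof}
By induction over the losses, $U^y_t$ is non-decreasing in $y$. Each jump of $L^y$ is therefore non-increasing in $y$. It follows that $\Gamma=L^y-\Lambda$ is non-decreasing in time, that $L^y\le L^{y^\circ}$, and that $U^y=U^\infty=1$ whenever $\Lambda$ jumps. By \eqref{means} and $V_{y^\circ}(0)\le eB$,
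\begin{equation}\label{excess}
\E[\Gamma_T]\le\left(\frac e\kappa-1\right)\E[\Lambda_T].
\end{equation}

Let $\zeta_0=0$, and let $\zeta_n\le\infty$ be the first time at which $\Lambda$ exceeds $\Lambda_{\zeta_{n-1}}$ by at least $1$. At each finite $\zeta_n$, both $U^y$ and $U^\infty$ restart from $1$. Given $\zeta_{n-1}\le T$, the increments of the accounts over $(\zeta_{n-1},\zeta_n\wedge T]$ are thus independent of the past, and distributed as for $n=1$. In particular, the increments of $\Gamma$ over these intervals are the initial terms of an i.i.d.\ non-negative sequence $\Delta_1,\Delta_2,\dots$.

Put $\omega=\Prob(T<\zeta_1)>0$. The expected number of intervals is $1/\omega$. The jumps of $\Lambda$ are at most $1$, so it increases by at most $2$ over a completed interval and by at most $1$ over the last one. Hence
\[
\E[\Gamma_T]=\frac{\E[\Delta_1]}\omega,\qquad\E[\Lambda_T]\le1+\frac{2(1-\omega)+\omega}{\omega}=\frac2\omega ,
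\]
and \eqref{excess} gives $\E[\Delta_1]\le2(e/\kappa-1)$.

On the $n$th interval, $\Lambda_t\ge n$ and $\Gamma_t\le\Delta_1+\dots+\Delta_n$. The event in the lemma therefore implies that $(\Delta_1+\dots+\Delta_n)/n>9$ for some $n$. These averages form a reversed martingale, so Doob's maximal inequality bounds the probability by $\E[\Delta_1]/9\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{free}]
Let $T_j\le\infty$ be the start of stage $j$. The initial top-up is at most $y_j$, and during the stage the capital is at least $y_jU^{y_j}$. The transfers made in the stage are therefore at most $y_jL^{y_j}$. Up to and including the loss that ends the stage, $L^{y_j}\le10\Lambda+1\le11\Lambda$. By the strong Markov property, the lack of memory of $T$ and \eqref{means},
\[
\E[S_T]\le\frac{11}{a_-}\sum_{j\ge0}y_j\,\Prob(T_j\le T).
\]

Let $m$ be the least index with $y_m\ge y^\circ$. Since $y^\circ\ge x^*$, we have $y_m\le2\kappa\hat y$. By Lemma \ref{alarm}, $\Prob(T_j\le T)\le\beta^{j-m}$ for $j\ge m$, and $\beta<1/2$. Also, $\sum_{j<m}y_j\le y_m$. Consequently,
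\[
\E[S_T]\le\frac{11\,y_m}{a_-}\left(1+\frac1{1-2\beta}\right)\le22B\left(\kappa+\frac{9\kappa^2}{13\kappa-4e}\right).
\]
The last bracket is convex in $\kappa\in[1,e]$. It is less than $5.24<2e$ at $\kappa=1$, and it equals $2e$ at $\kappa=e$. Thus $\E[S_T]\le44eB$. The second claim follows from Proposition \ref{lower} and $44e<120$.
\end{proof}

\section{Microinsurance}\label{s7}

\citet[Section 7]{ACFM} show that a fixed, affordable microinsurance contract changes only the growth rate, the poverty line and the law of the remaining proportion of capital. We have allowed any such law on $(0,1]$, including laws with atoms. Theorems \ref{main} and \ref{free} therefore apply to their proportional, excess-of-loss and total-loss covers.

Theorem \ref{main} also gives a way to choose among contracts without simulation. Consider a finite menu of contracts, indexed by $i$, of which one is signed before any forecast is received. Let $B^i$, $V^i_y$ and $F^i$ be the quantities defined above under contract $i$. Let $i_0$ minimise the explicit expression \eqref{Bexplicit}, and let $y^\circ$ be the corresponding threshold. Then
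\[
V^{i_0}_{y^\circ}(0)\le eB^{i_0}\le e\,\min_iF^i(0).
\]
For a destitute household, this contract with a constant threshold is thus within a factor $e$ of the best contract combined with perfectly anticipated transfers.

\section{Conclusion}\label{s8}

This article measures what information is worth to a CT programme that must keep a household out of poverty. Under Poisson losses, replacing reactive transfers with preventive ones can divide the required resources by an arbitrarily large factor. Under any L\'evy returns, adding forecasts to a well-chosen threshold can divide them by at most $e$, and this constant is sharp. Under Poisson losses, a constant factor is attainable even when the loss law is unknown.

These conclusions concern the fiscal cost in a model where transfers arrive at once and households do not alter their behaviour. Forecasts can be worth more when they help to reduce the losses themselves or, as Remark \ref{stationary} shows, when the risk changes over time. The constant in Theorem \ref{free} has not been optimised. The best factor for the cost of a rule without loss data lies between $e$ and $44e$, and we leave its value open.

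\appendix
\section{Mathematical Proofs}

\subsection{Proof of Lemma \ref{dp}}\label{a1}

\begin{proof}
Let $\mathcal C$ be the set of bounded, continuous, non-negative, non-increasing and convex functions on $[0,\infty)$. It is complete under the supremum norm. For $v\in\mathcal C$, denote the right-hand side of \eqref{bellman} by $\mathcal Tv(x)$.

The function $\chi(z)=z+\cP v(z-c)$ is convex and continuous on $[y,\infty)$, and tends to infinity. It has a minimiser $y'\ge y$ and is non-decreasing on $[y',\infty)$. Thus
\[
\mathcal Tv(x)=\chi(\max\{x,y'\})-x,
\]
which is convex and continuous. It equals $\chi(y')-x$ on $[0,y']$ and $\cP v(x-c)$ on $[y',\infty)$, so it belongs to $\mathcal C$. Since $\|\mathcal Tv_1-\mathcal Tv_2\|\le q\|v_1-v_2\|$, the map $\mathcal T$ has a fixed point $v\in\mathcal C$. For this fixed point, $v(0)=\chi(y')\ge y'$ and
\[
v(x)=(y'-x)^++q\,\E\bigl[v\bigl(Y_h(\max\{x,y'\}-c)\bigr)\bigr].
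\]
After $n$ iterations of this identity the remainder is at most $q^n\|v\|$. Letting $n\to\infty$ identifies $v$ as the cost of topping up to $y'$.
\end{proof}

\subsection{Proof of Lemma \ref{limit}}\label{a2}

\begin{proof}
Put
\[
d^h_n=\frac{y'_h}{Y_{nh}}+kh\sum_{i=0}^{n-1}\frac1{Y_{ih}},\qquad\theta^h_a=\min\{nh:d_n^h>a\}.
\]
After the $n$th review, the discrete programme holds $\max\{x,d^h_0,\dots,d^h_n\}$ units. Write $D=D^{y^\circ}$ and $\theta_a=\theta_a(D)$. As in \eqref{units},
\[
v_h(x)=\E\left[\int_x^\infty p_{\theta^h_a}\,da\right],\qquad V_{y^\circ}(x)=\E\left[\int_x^\infty p_{\theta_a}\,da\right].
\]
By Fatou's lemma, it suffices to show on each path that $p_{\theta_a^h}\to p_{\theta_a}$ for almost every $a$ with $\theta_a<\infty$.

The function $1/Y$ is right-continuous with left limits, hence locally bounded and Riemann integrable. Therefore
\begin{equation}\label{riemann}
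\max_{nh\le t}|d^h_n-D_{nh}|\to0\qquad\text{for every }t .
\end{equation}
Let $\overline D_t=\sup_{s\le t}D_s$. We discard the countably many values $a=\overline D_t$ with $t$ rational, and $a=\overline D_{t^-}$ with $t$ a jump time of $Y$. Fix any other $a$ with $\theta_a<\infty$.

Given $\varepsilon>0$, right-continuity provides an interval inside $[\theta_a,\theta_a+\varepsilon]$ on which $D-a$ is bounded below by a positive constant. By \eqref{riemann}, $\limsup\theta^h_a\le\theta_a$. For rational $t<\theta_a$ we have $\overline D_t<a$, so $\theta^h_a>t$ for small $h$. Hence $\theta^h_a\to\theta_a$, which proves the claim if $Y$ is continuous at $\theta_a$ or if $\theta_a=0$.

If $Y$ jumps at $\theta_a$, then $\overline D_{\theta_a^-}<a$, and \eqref{riemann} gives $\theta_a^h\ge\theta_a$ for small $h$. The claim then follows from the right-continuity of $p$.
\end{proof}

\end{document}
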